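# Gap Entropy for Games: Tight Bounds for Best Move Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the best move identification problem there are $n$ stochastic arms, and the value of each move is a known expression in their means, built from $\max$ and $\min$. This covers best arm identification, minimax trees of any depth, and games with transpositions. For best arm identification, the instance-wise sample complexity is now known to be $\Theta(H(\ln\delta^{-1}+\mathsf{Ent}))$, where $H$ is the sum of inverse squared gaps and $\mathsf{Ent}$ is the gap entropy. The published bounds for games instead pay for a union bound over all arms.

We determine the optimal dependence on the gaps for games. We introduce the *overlap* $\kappa$ of a game, which is $1$ for every tree, and an entropy $\mathsf{Ent}_\kappa$ with $\mathsf{Ent}_1=\mathsf{Ent}$. For every list of gaps, every $\kappa$ and every $\delta\le0.01$, the sample complexity of the hardest game of overlap at most $\kappa$ is
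$$\Theta\big(H\cdot(\ln\delta^{-1}+\mathsf{Ent}_\kappa)\big).$$
In particular, a game tree of any depth is no harder than a bandit with the same gaps. Our algorithm needs only the order of magnitude of $H$. Unlike in a bandit, this information cannot be dispensed with: the second half of the gap-entropy conjecture, that the two-arm problem is the only obstacle to adaptation, fails at depth two.

**Keywords:** best arm identification, gap entropy, minimax search

## 1 Introduction

Many pure exploration problems ask for the best of several decisions, each of which depends on many noisy quantities. In game search, a move is worth the minimax value of the positions below it, and positions are evaluated by random play-outs. In routing, a path is worth its weakest link. We study the following common model (Huang et al., 2017).

**Definition 1.1 (Best-Move).** A *game* $G$ consists of $n$ arms and a finite set of at least two moves. Each move $a$ has a function $f_a:\mathbb R^n\to\mathbb R$ obtained from the coordinates by repeated $\max$ and $\min$. An arm may occur many times, and every arm affects some $f_a$.

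An *instance* $I$ gives arm $i$ a $1$-sub-Gaussian reward distribution with unknown mean $\mu_i\in[0,1]$, such that a unique move $a^*$ maximizes $f_a(\mu)$. An algorithm $\mathbb A$ knows $G$ and draws independent samples adaptively. It is *$\delta$-correct* if on every instance it stops almost surely and returns $a^*$ with probability at least $1-\delta$. Its expected number of samples is $T_{\mathbb A}(I)$.

The game is a *tree* if each arm occurs only once in total. Best arm identification is the tree of depth one, $f_a(\mu)=\mu_a$.

For that case, Chen and Li (2016) conjectured two things:

1. The instance-wise complexity is $\Theta(H(\ln\delta^{-1}+\mathsf{Ent}))$.
2. One algorithm attains it on all instances, up to the cost $\Delta^{-2}\ln\ln\Delta^{-1}$ of separating the two best arms.

Chen, Li and Qiao (2017) attained the bound when $H$ is known. They then removed this assumption at a polylogarithmic loss in the additive term, and proved the lower bound for monotone algorithms on instances with dyadic gaps. Both statements have since been proved by Aronow, Kallus and Lopatto (2026) and by Yao, Zhao and Zhou (2026).

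For games, the general bound of Huang et al. (2017) is $O(H(\ln(n/\delta)+\ln\ln H))$. They ask for a bound that matches the best bandit results when specialized. Kaufmann and Koolen (2017) also pay $\ln n$ on trees, and suggest that it may be an artifact of their analysis.

### 1.1 Gap Entropy in Games

The price of having many arms turns out to depend on how proofs for the two players intersect.

**Definition 1.2 (Overlap).** The *lower proof sets* $\mathcal P_a$ of move $a$ are the minimal $P\subseteq[n]$ with $f_a(\mathbf 1_P)=1$. Its *upper proof sets* $\mathcal Q_a$ are the minimal $Q$ with $f_a(\mathbf 1-\mathbf 1_Q)=0$. Let
$$\mathcal P=\bigcup\nolimits_a\mathcal P_a,\qquad \mathcal Q=\Big\{\bigcup\nolimits_aQ_a:\ Q_a\in\mathcal Q_a\text{ for each }a\Big\}.$$
The *overlap* of $G$ is $\kappa=\max\{|P\cap Q|:P\in\mathcal P,\ Q\in\mathcal Q\}$.

In a tree, $P$ and $Q$ are the leaves reachable under pure strategies of the two players. Two such strategies determine one leaf, so $\kappa=1$. Selecting the top $k$ arms, or the widest among paths with at most $k$ edges, has $\kappa\le k$. Always $\kappa\le n$.

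**Definition 1.3 (Gaps and entropy).** Let $V>V'$ be the two largest move values and let $\Delta=V-V'$. Arm $i$ has gap $\Delta_i=\max\{|\mu_i-V|,\Delta\}$. For $k\ge0$ put
$$G_k=\{i:2^{-k-1}<\Delta_i\le2^{-k}\},\quad H_k=\sum_{i\in G_k}\Delta_i^{-2},\quad H=\sum_kH_k,\quad p_k=\frac{H_k}H,$$
$$\mathsf{Ent}_\kappa(I)=\sum_{k:\,G_k\neq\emptyset}p_k\ln\frac{\min\{\kappa,|G_k|\}}{p_k}.$$

Up to constants, $H$ is the complexity in the general bound of Huang et al. The quantity $\mathsf{Ent}_1$ is the gap entropy, with the best arm also counted. At the other end, $\mathsf{Ent}_n$ is within $O(1)$ of the entropy of the distribution $(\Delta_i^{-2}/H)_i$ on individual arms.

Some arm has mean $V$ and another has mean $V'$, so the smallest gap occurs twice.

**Definition 1.4.** A *profile* is a list $d$ with $0<d_1=d_2\le\dots\le d_n\le1/2$. Define
$$\mathcal L_\kappa(d,\delta)=\sup_G\ \inf_{\mathbb A}\ \sup_I\ T_{\mathbb A}(I).$$
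Here $G$ ranges over games on $n$ arms with overlap at most $\kappa$, $\mathbb A$ over $\delta$-correct algorithms for $G$, and $I$ over unit-variance Gaussian instances whose sorted gaps are $d$.

### 1.2 Our Results

All hidden constants are absolute, and $\delta\le0.01$ throughout.

**Theorem 1.5.** Let $G$ be a game of overlap $\kappa$, and let $\pi$ be a positive probability distribution on the nonnegative integers. There is a $\delta$-correct algorithm that, on every instance, uses
$$O\left(H\cdot\Big(\ln\delta^{-1}+\mathsf{Ent}_\kappa(I)+\ln\frac1{\pi(\lfloor\log_2H\rfloor)}\Big)\right)$$
samples in expectation.

The distribution $\pi$ is a guess at the order of magnitude of $H$, and correctness does not depend on it. If $H$ is known within a constant factor, the last term in the parentheses is $O(1)$. The remaining terms are optimal for every profile and every overlap.

**Theorem 1.6.** For every profile $d$ and every integer $\kappa\ge1$,
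$$\mathcal L_\kappa(d,\delta)=\Theta\big(H\cdot(\ln\delta^{-1}+\mathsf{Ent}_\kappa)\big).$$

The last term of Theorem 1.5 is necessary too.

**Theorem 1.7.** For every $m$ there is a tree of depth two with $n=\Theta(4^m)$ arms and the following property. For every $\delta$-correct $\mathbb A$ there are Gaussian instances $I_1,\dots,I_m$ and nonnegative numbers with $\pi_1+\dots+\pi_m\le1$, such that $I_k$ has $\Delta=2^{-k}$, $H=\Theta(2^kn)$ and $\mathsf{Ent}_1=O(1)$, and
$$T_{\mathbb A}(I_k)=\Omega\big(H\cdot(\ln\delta^{-1}+\ln\pi_k^{-1})\big).$$

Thus some $I_k$ costs $\Omega(H\ln\ln n)$. For fixed $\delta$, the bandit bound $H(\ln\delta^{-1}+\mathsf{Ent}_1)+\Delta^{-2}\ln\ln\Delta^{-1}$ is $O(H)$ on all these instances. So the known-complexity result of Chen, Li and Qiao extends to all trees, while their removal of that assumption does not.

There are $O(\ln H)$ nonempty groups, so taking $\pi(s)\propto(s+1)^{-2}$ gives the following.

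**Corollary 1.8.** With no knowledge of the instance, $O(H(\ln(\kappa/\delta)+\ln\ln H))$ samples suffice in expectation.

**Remark 1.9.** Theorem 1.6 concerns the hardest game with given gaps, and a particular game may be easier. Kaufmann and Koolen, and Huang et al., also give bounds in terms of *path gaps*, which account for the values of a leaf's ancestors and can be much larger than $\Delta_i$. Those bounds keep the factor $\ln n$ and are incomparable with ours. Running the algorithms side by side gives the better of the two. We do not prove Theorem 1.5 for path gaps.

## 2 Related Work

**Game search.** Teraoka, Hatano and Takimoto (2014) studied trees with noisy leaves, and Garivier, Kaufmann and Koolen (2016) studied depth two. Our choice of which arm to sample follows the LUCB rule (Kalyanakrishnan et al., 2012), as adapted to games by Kaufmann and Koolen and by Huang et al. What differs is the confidence intervals. Du, Kuroki and Chen (2021) study bottleneck objectives.

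**Best arm identification.** Dividing the error probability among scales in proportion to their cost is the idea behind gap entropy (Chen and Li, 2016; Chen, Li and Qiao, 2017). We use it, as well as the parallel simulation of Chen and Li (2015). Elimination algorithms for bandits need to protect only the best arm. In a game, a constant fraction of the arms may each be indispensable, so our algorithm never discards an arm.

**Noisy queries.** With constant gaps the problem becomes noisy evaluation of a Boolean function. Feige et al. (1994) showed that the threshold-$k$ function costs $\Theta(n\ln(k/\delta))$ for $k\le n/2$, and Kenyon and King (1994) treated $k$-DNF formulas. These results anticipate the term $\ln\kappa$.

**Balanced strategies.** The weights of Lemma 3.2 are the optimizers that define the entropy of a convex corner (Csiszár et al., 1990). On trees they are the balanced exploration strategies used in extensive-form games (Farina, Kroer and Sandholm, 2020; Bai et al., 2022).

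## 3 Preliminaries

Write $\varepsilon_k=2^{-k}$, and $A\lesssim B$ for $A=O(B)$. Since $f_a$ is monotone and commutes with thresholding,
$$f_a(z)=\max_{P\in\mathcal P_a}\min_{i\in P}z_i=\min_{Q\in\mathcal Q_a}\max_{i\in Q}z_i,\tag{1}$$
and each $P\in\mathcal P_a$ meets each $Q\in\mathcal Q_a$. Every arm lies in a member of $\mathcal P$ and in a member of $\mathcal Q$.

**Fact 3.1.** For a sequence of samples of arm $i$, let $\tau_i(\varepsilon)$ be the last $t$ for which the average of the first $t$ samples differs from $\mu_i$ by more than $\varepsilon$, or $0$ if there is none. Then $\Pr[\tau_i(\varepsilon)\ge s]\le2e^{-s\varepsilon^2/2}$ for $s>0$. Hence $\mathrm E\,\tau_i(\varepsilon)\le4\varepsilon^{-2}$ and $\mathrm E\,e^{\varepsilon^2\tau_i(\varepsilon)/4}\le3$.

*Proof.* Apply Ville's inequality to the supermartingales $\exp(\pm\varepsilon\sum_{r\le t}(X_r-\mu_i)-t\varepsilon^2/2)$, and integrate the tail. ∎

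Identify sets with their indicator vectors. For $\mathcal F\in\{\mathcal P,\mathcal Q\}$ and nonempty $S\subseteq[n]$, fix a maximizer $w^{\mathcal F}(S)$ of $\sum_{i\in S}\ln w_i$ over the convex hull $\operatorname{conv}\mathcal F$.

**Lemma 3.2.** The vector $w=w^{\mathcal F}(S)$ satisfies:

(a) $\sum_{i\in S}z_i/w_i\le|S|$ for all $z\in\operatorname{conv}\mathcal F$. In particular, $w_i\ge1/n$ for $i\in S$.

(b) $\sum_{i\in X\cap S}w_i\le\min\{\kappa,|S|\}$ for every member $X$ of the other family.

*Proof.* Part (a) is the first-order condition $\sum_{i\in S}(z_i-w_i)/w_i\le0$. For its last claim, let $z$ be a member of $\mathcal F$ containing $i$. The inequality in (b) holds for each member of $\mathcal F$ in place of $w$, and hence for their convex combinations. ∎

On a tree, these weights come from letting the corresponding player choose each child in proportion to its number of leaves in $S$, so they are easy to compute. We make no computational claim for general games.

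**Lemma 3.3.** Let $S$ be a random set whose membership events are independent, with $\Pr[i\in S]\ge1/2$. For every $F\ge0$,
$$\mathrm E\,F(S\cup\{i\})\le2\,\mathrm E\big[\mathbf 1\{i\in S\}F(S)\big].$$

*Proof.* The set $S\cup\{i\}$ has the law of $S$ conditioned on $i\in S$. ∎

## 4 Lower Bounds

### 4.1 A Comparison with Previous Lower Bound Techniques

Theorem 1.6 has two sources of hardness. The first is already present in bandits, and we quote it.

**Theorem 4.1** (Aronow, Kallus and Lopatto, 2026, Theorem 1.1). Consider a unit-variance Gaussian bandit with means in $[0,1]$ and a unique best arm. Let $H'$ and $\mathsf{Ent}'$ be the complexity and gap entropy of its suboptimal arms. For $\delta<0.1$, every $\delta$-correct algorithm uses $\Omega(H'(\ln\delta^{-1}+\mathsf{Ent}'))$ expected samples, on average over the permutations of the arms.

For the second source, we adapt the threshold argument of Feige et al. to unequal Gaussian gaps and apply it at every scale at once.

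Theorem 1.7 is a Kraft-type inequality, like the one Chen, Li and Qiao prove for a single arm. In a game, a single error can hide among many arms of the same scale. The Kraft term therefore multiplies $H$ rather than $\Delta^{-2}$.

### 4.2 Proof of Theorem 1.6

The upper bound is Theorem 1.5 with $\pi(\lfloor\log_2H\rfloor)\ge1/2$. For the lower bound, write
$$H\cdot\mathsf{Ent}_\kappa=H\cdot\mathsf{Ent}_1+\sum_kH_k\ln\min\{\kappa,|G_k|\}.\tag{2}$$
We may use a different game for each term.

**The first term.** The bandit with means $1,1-d_2,\dots,1-d_n$ has profile $d$ and overlap $1$. Its suboptimal groups satisfy $H_k\le2H_k'$. Gibbs' inequality gives
$$H\cdot\mathsf{Ent}_1\le\sum_kH_k\ln(H'/H'_k)\le2H'\cdot\mathsf{Ent}'.$$
So Theorem 4.1 yields $\mathcal L_\kappa(d,\delta)=\Omega(H(\ln\delta^{-1}+\mathsf{Ent}_1))$.

**A game for the second term.** Let arm $i$ correspond to $d_i$, and let $G_k'=G_k\setminus\{1,2\}$. For nonempty $G'_k$, put $j_k=\lfloor\min\{\kappa,|G_k'|\}/2\rfloor$, and let $g_k(\mu)$ be the $(j_k+1)$-th smallest mean in $G_k'$. There are two moves:
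$$f_1=\min\{\mu_1,\min\nolimits_kg_k\},\qquad f_2=\mu_2.$$
The moves use disjoint arms, and their upper proof sets have size at most $\kappa$. So the overlap is at most $\kappa$.

Set $\mu_1=1/2$ and $\mu_2=1/2-d_1$. Every other arm is either *high*, with mean $1/2+d_i$, or *low*, with mean $1/2-d_i$. Under the distribution $\nu$, each $G'_k$ independently has a uniformly random set of $j_k$ low arms. All these instances have profile $d$ and best move $1$.

Fix a $\delta$-correct algorithm and a group with $j=j_k\ge250$. Put $N=|G_k'|$ and $t=\lfloor4^k(\ln j)/2\rfloor$. We claim that under $\nu$ the algorithm draws more than $(t+1)(N-j)/100$ samples from $G'_k$ in expectation.

This quantity is $\Omega(H_k\ln\min\{\kappa,|G_k|\})$. The remaining groups contribute only $O(H)$ to the sum in (2). Summing the claim over $k$ therefore proves the theorem.

**The alternative.** Let $\nu'$ be like $\nu$, but with $j+1$ low arms in $G'_k$. Then $f_1\le f_2$, so the algorithm returns $1$ with probability at most $\delta$. If there is a tie, this follows by raising $\mu_2$ slightly, since the probability of returning $1$ within any fixed number of samples is continuous in $\mu_2$.

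**Masking.** For an arm $i\in G'_k$, let $\phi^+$ and $\phi^-$ be the densities of its first $t$ samples when it is high and low. Let $E$ be the event that their average is at most $1/2+d_i$. On $E$ we have $\phi^+/\phi^-\le e^{2td_i^2}\le j$.

Declare a high arm *masked* if $E$ holds. Declare a low arm masked with probability $\phi^+/(j\phi^-)$ if $E$ holds. The joint density of the samples and of being masked is then $\phi^+\mathbf 1_E$ for a high arm and $\phi^+\mathbf 1_E/j$ for a low arm.

Enlarge the transcript by adding, for the arms of $G'_k$:

- their first $t$ samples, and which of them are masked;
- the type of every arm that is unmasked or was sampled more than $t$ times.

Suppose that under $\nu$ the types of $r$ low arms and $s$ high arms remain unrevealed. The transcript determines $r$ and $s$. Counting the ways to place the unrevealed low arms, its likelihood ratio under $\nu'$ to $\nu$ is
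$$\frac{\binom{r+s}{r+1}j^{-r-1}\big/\binom N{j+1}}{\binom{r+s}rj^{-r}\big/\binom Nj}=\frac{j+1}j\cdot\frac s{(r+1)(N-j)}.\tag{3}$$

Suppose that the claim is false. Under $\nu$ we have three bounds.

- Each low arm is masked with probability $1/(2j)$, so $\Pr[r\ge2]\le1/8$.
- Each high arm is masked with probability $1/2$, and $N-j\ge250$. By Chebyshev's inequality, fewer than $0.4(N-j)$ high arms are masked with probability at most $0.1$.
- By Markov's inequality, more than $0.1(N-j)$ arms are sampled more than $t$ times with probability at most $0.1$.

So with probability at least $0.66$, the algorithm returns $1$, $r\le1$ and $s\ge0.3(N-j)$. On this event (3) is at least $0.15$. Under $\nu'$ the algorithm then returns $1$ with probability at least $0.099>\delta$, a contradiction. ∎

### 4.3 Proof of Theorem 1.7

Move $0$ is a single arm of mean $1/2$. For $1\le k\le m$, move $k$ is the minimum of a block of $n_k=2^{2m-k}$ arms.

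Under $\nu_0$, the arms of block $k$ have mean $1/2+2^{-k}$, except for one *spoiler* of mean $1/2-2^{-k}$. The spoilers are uniform and independent. The distribution $\nu_k$ is the same, except that block $k$ has no spoiler. The best move under $\nu_k$ is $k$, for $0\le k\le m$.

Under $\nu_k$ with $k\ge1$ we have $\Delta=2^{-k}$. Block $j$ has gaps $\Theta(2^{-j})$ if $j\le k$, and gaps $\Theta(2^{-k})$ if $j>k$. Hence $H=\Theta(n_k4^k)=\Theta(2^kn)$. Also $p_j=O(2^{j-k})$ for $j\le k$ and $p_j=0$ for $j>k$, so $\mathsf{Ent}_1=O(1)$.

Let $\delta\pi_k$ be the probability of returning $k$ under $\nu_0$. Correctness gives $\sum_{k\ge1}\pi_k\le1$. Let $T_k$ be the expected cost under $\nu_k$.

We pass from $\nu_k$ to $\nu_0$ by shifting one uniformly chosen arm of block $k$ by $2^{1-k}$. By the chain rule and convexity, the KL divergence between the two transcript laws is at most $2\cdot4^{-k}T_k/n_k$. By data processing, it is at least
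$$(1-\delta)\ln\frac1{\delta\pi_k}-\ln2\ \ge\ \frac12\ln\frac1{\delta\pi_k}.$$
Let $I_k$ be the most expensive instance in the support of $\nu_k$. ∎

## 5 Warmup: A Tree with Known Gaps

This section shows how the union bound is avoided. The proofs in the appendix do not depend on it.

Take one tree $f$ whose leaves have means $\pm1$, and suppose we want the sign of $f(\mu)$. Let $w=w^{\mathcal Q}([n])$ and run $n$ rounds. In each round, find an upper proof set $Q$ attaining (1) at the empirical means, and add $1$ to a counter $y_i$ for every $i\in Q$. Before each round, make sure that arm $i$ has at least
$$4\ln\Big(1+\frac{1+y_i}{\delta nw_i}\Big)$$
samples. At the end, $y/n$ is an average of upper proof sets. Lemma 3.2(a) therefore bounds the total number of samples by $O(n\ln\delta^{-1})$.

Suppose that $f(\mu)=1$, with lower proof set $P^*$. If the empirical value is negative in some round, then $Q$ contains an arm $i\in P^*$ whose estimate is off by more than $1$. This can happen only while $1+y_i\le\delta nw_ie^{\tau_i(1)/4}$, and each time it happens $y_i$ increases. So the fraction of such rounds is at most
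$$\delta\sum_{i\in P^*}w_ie^{\tau_i(1)/4}.$$
By Fact 3.1 and Lemma 3.2(b), this has mean at most $3\delta$. A second set of counters handles $f(\mu)=-1$, and a majority vote over the rounds gives the sign.

With unknown gaps, the weights at accuracy $\varepsilon$ should be computed from the set $S$ of arms within $O(\varepsilon)$ of $V$. Any affordable estimate of $S$ misses a constant fraction of those arms. We therefore let each arm $i$ use the weight it would have in $S\cup\{i\}$. These weights need not lie in $\operatorname{conv}\mathcal Q$, but Lemma 3.3 recovers both parts of Lemma 3.2 in expectation.

## Organization of the Appendix

The appendix proves Theorem 1.5. Appendix A defines the algorithm, Appendix B bounds its error, and Appendix C bounds its cost.

## A Upper Bound

### A.1 Building Blocks

**Cells.** A *cell* of level $k\ge0$ is a pair $J=(k,g)$, where $g\in[0,1]$ is a multiple of $\varepsilon_k$. The level-$k$ cell of $z\in[0,1]$ is $(k,\varepsilon_k\lfloor z/\varepsilon_k\rfloor)$. For $j\le k$, the *ancestor* $J_j$ is the level-$j$ cell of $g$. Thus $J_k=J$, and we call $J_{k-1}$ the *parent*.

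A cell is *$c$-near* $\theta$ if $|g-\theta|\le c\varepsilon_k$. Its parent is then $\frac{c+1}2$-near $\theta$. So for $c\ge1$, all its ancestors are $c$-near $\theta$.

**Lists.** Each cell has two lists $R(J)$ and $S(J)$ of arms that seem close to $g$. The $R$-lists set the confidence levels, and the $S$-lists set the weights. By convention $R(J_{-1})=S(J_{-1})=[n]$. Let
$$\varphi(x)=\sum_{s\ge0}\pi(s)\frac{2^s}{(2^s+x)^2},$$
which is a decreasing probability density on $[0,\infty)$. By induction on the level, define
$$h(J)=\sum_{j=0}^k4^{2j-k}\big(1+|R(J_{j-1})|\big),\qquad C(J)=\sum_{\substack{\text{cells }J'=(j,g'):\\ j\le k,\ |g'-g|\le6\varepsilon_j}}h(J'),$$
$$q(J)=h(J)\,\varphi(C(J)),\qquad\lambda(J)=\ln\frac1{\delta q(J)}.$$
Here $h(J)$ estimates the cost of scale $k$ near $g$, and $q(J)$ is the share of the error probability given to it.

To form $R(J)$, draw $\lceil2\cdot4^k\lambda(J)\rceil$ fresh samples from each arm of $R(J_{k-1})$. Keep the arms whose average is within $20\varepsilon_k$ of $g$. Form $S(J)$ from $S(J_{k-1})$ in the same way, with its own fresh samples.

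To *build* $J$, first build the parents of all cells in the sum $C(J)$, and then form $R(J)$ and $S(J)$. These parents have lower level, so the recursion is finite. No cell is built twice.

For the analysis, each arm has an independent sample sequence for each list of each cell, and one further *main* sequence. All lists are thus defined in advance, and the algorithm pays only for the samples it reads. The variables $\tau_i$ refer to the main sequences. We write $\mathcal R$ for the collection of all $R$-list sequences. It determines every $\lambda(J)$.

### A.2 Algorithm

The algorithm runs in phases of $M=n,2n,4n,\dots$ rounds. It keeps all samples across phases. It also keeps counters $x_i$ and $y_i$, which are reset to $0$ at the start of each phase.

For an arm $i$ and a cell $J$ of level $k$, put $S=S(J)\cup\{i\}$ and
$$\rho_i(J)=\frac{\min\{\kappa,|S|\}}M\max\Big\{\frac{1+x_i}{w_i^{\mathcal P}(S)},\frac{1+y_i}{w_i^{\mathcal Q}(S)}\Big\},$$
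$$\operatorname{quota}_i(J)=4^{k+1}\big(\lambda(J)+\ln(1+50\rho_i(J))\big).$$

Let $N_i$ be the number of main samples drawn from arm $i$. Let $\hat\mu_i$ be their average clipped to $[0,1]$, with $\hat\mu_i=0$ if $N_i=0$.

Arm $i$ *meets level $k$* if the level-$k$ cell $J$ of $\hat\mu_i$ has been built and $N_i\ge\operatorname{quota}_i(J)$. Let $k_i$ be the first level it does not meet, and call the level-$k_i$ cell of $\hat\mu_i$ its *pending cell*. The interval of the arm is
$$[l_i,u_i]=[\hat\mu_i-2\varepsilon_{k_i},\ \hat\mu_i+2\varepsilon_{k_i}].$$

For a move $c$, put $L_c=f_c(l)$ and $U_c=f_c(u)$. A *representative* of $c$ is an arm whose interval contains $[L_c,U_c]$. One exists by (1): intersect a lower proof set attaining $f_c(u)$ with an upper proof set attaining $f_c(l)$.

> **Algorithm Proof-Counting.** Each round has three steps.
>
> 1. Compute all intervals. Let $a$ maximize $U_a$, and let $b$ maximize $U_b$ among the other moves.
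> 2. If $L_a>U_b$, cast a vote for $a$. Otherwise take representatives of $a$ and $b$, and let $i$ be the one with the longer interval. If its pending cell has not been built, draw the next sample needed to build it. Otherwise draw a main sample of $i$.
> 3. Using the intervals of step 1, choose $P_c\in\mathcal P_c$ attaining $L_c$ for $c\in\{a,b\}$, and $Q_c\in\mathcal Q_c$ attaining $U_c$ for every move $c$. Add $1$ to $x_i$ for all $i\in P_a\cup P_b$, and add $1$ to $y_i$ for all $i\in\bigcup_cQ_c$.
>
> At the end of a phase, if some move received more than $M/2$ of that phase's votes, return it.

Each round draws at most one sample.

### A.3 Observations

**Observation A.1.** For every $\theta$, the sum of $q(J)$ over the cells $3$-near $\theta$ is at most $1$. In particular, the sum over the ancestors of any cell is at most $1$, and $\lambda(J)>4$.

*Proof.* List these cells in order of level, and let $s_r$ be the sum of $h$ over the first $r$ of them. If $J$ is the $r$-th cell, then each of the first $r$ appears in $C(J)$. Thus $C(J)\ge s_r$, and
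$$q(J)\le(s_r-s_{r-1})\varphi(s_r)\le\int_{s_{r-1}}^{s_r}\varphi.$$
Sum over $r$. The ancestors of $(k,g)$ are all $1$-near $g$, which gives the second claim. ∎

**Observation A.2.** Given $\mathcal R$, the events $i\in S(J)$ are independent over $i$. If $J$ is $19$-near $\mu_i$, then $\Pr[i\in S(J)\mid\mathcal R]\ge1/2$.

*Proof.* The batch sizes are fixed by $\mathcal R$, so membership of $i$ depends only on its own samples. Every ancestor $J_j$ is $19$-near $\mu_i$. Hence $i$ is dropped there only if its average errs by more than $\varepsilon_j$, which has probability at most $2e^{-\lambda(J_j)}=2\delta q(J_j)$. These probabilities sum to at most $2\delta$. ∎

## B Analysis of Correctness

### B.1 Overview

Many intervals may miss their means in every round. Only two kinds of consequences matter. Call a round *faulty* if
$$U_{a^*}<V,\qquad\text{or}\qquad L_c>V'\ \text{ for some }c\in\{a,b\}\setminus\{a^*\}.$$
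Let $K$ be the largest integer with $\varepsilon_K\ge\Delta/8$. Let $\mathcal C$ be the set of cells of level at most $K$ that are $7$-near $V$. It contains at most $15$ cells per level.

**Lemma B.1.** A round that is not faulty either votes for $a^*$, or selects an arm $i$ whose pending cell lies in $\mathcal C$ and for which $|\hat\mu_i-V|\le6\varepsilon_{k_i}$.

**Lemma B.2.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which, in every phase, fewer than $M/4$ rounds are faulty.

On $\mathcal E$, therefore, no move other than $a^*$ is ever returned.

### B.2 Proof of Lemma B.1

If $a\ne a^*$, then $L_a\le V'<V\le U_{a^*}\le U_b$. So any vote is for $a^*$.

If there is no vote, then $L_a\le U_b\le U_a$. The intervals of both representatives contain $U_b$, so their union is an interval. It contains $[V',V]$, because $U_a\ge V$ and $\min\{L_a,L_b\}\le V'$.

The longer of the two intervals has center $\hat\mu_i$ and radius $2\varepsilon_{k_i}$. Hence $\Delta\le8\varepsilon_{k_i}$ and $|\hat\mu_i-V|\le6\varepsilon_{k_i}$. The pending cell therefore has level at most $K$ and is $7$-near $V$. ∎

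### B.3 Proof of Lemma B.2

Fix $P^*\in\mathcal P_{a^*}$ attaining $V$ at $\mu$. For every move $c$, fix $Q_c^*\in\mathcal Q_c$ attaining $f_c(\mu)$, and let $Q^*=\bigcup_cQ^*_c$. Put $D_{i,k}=\exp(4^{-k-1}\tau_i(\varepsilon_k))$.

Suppose that $U_{a^*}<V$ in some round. Take $i\in P^*\cap Q_{a^*}$. Then $u_i<V\le\mu_i$, and $y_i$ increases in this round.

Choose $k$ with $\varepsilon_k<\mu_i-\hat\mu_i\le2\varepsilon_k$. Since $2\varepsilon_{k_i}<\mu_i-\hat\mu_i\le1$, we have $1\le k<k_i$, so arm $i$ meets level $k$. The level-$k$ cell $J$ of $\hat\mu_i$ is $3$-near both $\mu_i$ and $V$. Clipping only reduces the error, so
$$\operatorname{quota}_i(J)\le N_i\le\tau_i(\varepsilon_k).$$
This gives $50\rho_i(J)\le\delta q(J)D_{i,k}$, and hence
$$1+y_i\le M\cdot Z_{i,J},\qquad\text{where }Z_{i,J}=\frac{\delta q(J)D_{i,k}}{50}\cdot\frac{w_i^{\mathcal Q}(S(J)\cup\{i\})}{\min\{\kappa,|S(J)\cup\{i\}|\}}.$$

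Charge the round to $(i,J)$. Within a phase, the rounds charged to one pair have distinct positive integer values of $1+y_i$. So there are at most $MZ_{i,J}$ of them. In every phase, the fraction of rounds with $U_{a^*}<V$ is therefore at most
$$Z=\sum_{J\text{ 3-near }V}\ \ \sum_{i\in P^*:\ J\text{ 3-near }\mu_i}Z_{i,J}.$$
This random variable does not depend on the phase.

Condition on $\mathcal R$. Each $D_{i,k}$ is independent of the lists and has mean at most $3$. By Observation A.2, Lemma 3.3 and Lemma 3.2(b), the inner sum has conditional mean at most
$$\frac{6\delta q(J)}{50}\,\mathrm E\Big[\sum_{i\in P^*\cap S(J)}\frac{w_i^{\mathcal Q}(S(J))}{\min\{\kappa,|S(J)|\}}\ \Big|\ \mathcal R\Big]\le\frac{6\delta q(J)}{50}.$$
Observation A.1 now gives $\mathrm EZ\le6\delta/50$.

Next suppose that $L_c>V'$ for some $c\in\{a,b\}\setminus\{a^*\}$. An arm $i\in P_c\cap Q_c^*$ has $\mu_i\le V'<l_i$, and $x_i$ increases in this round. Repeat the argument with $\hat\mu_i-\mu_i$, $V'$, $Q^*$, $x$ and $w^{\mathcal P}$ in place of $\mu_i-\hat\mu_i$, $V$, $P^*$, $y$ and $w^{\mathcal Q}$. The fraction of these rounds in every phase is at most a variable $Z'$ with $\mathrm EZ'\le6\delta/50$.

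Take $\mathcal E=\{Z+Z'<1/4\}$. By Markov's inequality, it fails with probability at most $48\delta/50$. ∎

## C Analysis of Sample Complexity

Let $s=\lfloor\log_2H\rfloor$, and let $W$ be the expression inside the $O(\cdot)$ of Theorem 1.5. Define
$$B_k=\{i:\Delta_i\le12\varepsilon_k\},\qquad\sigma_k=\sum_i\min\{1,(\varepsilon_k/\Delta_i)^6\},$$
$$\beta_k=\sum_i\min\{4^k,4^{-k}\Delta_i^{-4}\},\qquad\Lambda_k=\ln\frac{2H}{\delta\pi(s)\beta_k}.$$
For $k\le K$ we have $1\le|B_k|\lesssim\sigma_k$. Also $\beta_k\le H$, since a minimum is at most a geometric mean. So $\Lambda_k>4$.

**Lemma C.1.**

(a) $\sum_{j\le k}4^{2j-k}\sigma_j\lesssim\beta_k\le\sum_{j\le k}4^{2j-k}|B_j|$. In particular, $4^k\sigma_k\lesssim\beta_k$.

(b) $\sum_k\beta_k\lesssim H$ and $\sum_k\beta_k\Lambda_k\lesssim W$.

*Proof.* (a) Multiply by $4^k$ and consider one arm. The terms $16^j\min\{1,(\varepsilon_j/\Delta_i)^6\}$ grow geometrically until $\varepsilon_j$ reaches $\Delta_i$, and then decay geometrically. Their sum over $j\le k$ is $O(\min\{16^k,\Delta_i^{-4}\})$. Conversely, the largest $j\le k$ with $i\in B_j$ has $16^j\ge\min\{16^k,\Delta_i^{-4}\}$.

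(b) We have $\beta_k=\Theta(\sum_l4^{-|k-l|}H_l)$, which gives the first bound. It also gives $\ln(H/\beta_k)\le\ln p_l^{-1}+O(1+|k-l|)$ for every nonempty group $l$. Therefore
$$\sum_k\beta_k\ln\frac H{\beta_k}\lesssim\sum_{k,l}4^{-|k-l|}H_l\big(\ln p_l^{-1}+1+|k-l|\big)\lesssim H(1+\mathsf{Ent}_1).\qquad∎$$

The next lemma shows that the confidence levels learned from the $R$-lists are as good as the ideal levels $\Lambda_k$.

**Lemma C.2.** For every $J\in\mathcal C$ of level $k$:

(a) $\mathrm E\big[1+|S(J_{k-1})|\ \big|\ \mathcal R\big]\lesssim\sigma_k$.

(b) $\mathrm E\,\lambda(J)\lesssim\Lambda_k$ and $\mathrm E[h(J)\lambda(J)]\lesssim\beta_k\Lambda_k$.

*Proof.* **The lists are not too long.** Consider a cell of $\mathcal C$ of level $j$. An arm is kept there only if its average is within $27\varepsilon_j$ of $V$. If $\Delta_i>54\varepsilon_j$, then $\Delta_i>\Delta$, so $\Delta_i=|\mu_i-V|$, and being kept requires an error of at least $\Delta_i/2$. The batch has at least $8\cdot4^j$ samples, so this has probability at most $2\exp(-\Delta_i^2/\varepsilon_j^2)$.

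Given the batch size, the length of either list is thus at most a sum of independent indicators with total mean $O(\sigma_j)$. Since $\sigma_j\le64\sigma_{j+1}$ and $n=\sigma_0$, this proves (a).

Write $\|X\|_2=(\mathrm EX^2)^{1/2}$. The same bound shows that $1+|R|$ at such a cell has norm $O(\sigma_j)$. If a cell $J'$ of level $j\le K$ is $13$-near $V$, then its proper ancestors lie in $\mathcal C$. Minkowski's inequality and Lemma C.1(a) give $\|h(J')\|_2\lesssim\beta_j$.

Let $\Gamma$ be the sum of $h$ over all these cells $J'$. There are at most $27$ per level, so $\|\Gamma\|_2\lesssim H$. Also $C(J)\le\Gamma$.

**The lists are not too short.** Fix $j\le k$. For $-1\le r<j$, let $Y_r=|B_j\cap R(J_r)|$. For $0\le r<j$, the cell $J_r$ is $19$-near the mean of every arm of $B_j$.

Condition on the $R$-samples of levels below $r$. These determine $e_r=2\delta q(J_r)$. As in Observation A.2, $Y_r$ stochastically dominates $\operatorname{Bin}(Y_{r-1},1-e_r)$. We have $\mathrm E[(1+\operatorname{Bin}(m,p))^{-1}]\le((m+1)p)^{-1}$, so
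$$\frac{\prod_{0\le t\le r}(1-e_t)}{1+Y_r}$$
is a supermartingale. It starts at $1/(1+|B_j|)$, and its numerator is at least $1-2\delta$ by Observation A.1. Hence
$$\mathrm E\,\frac{|B_j|}{1+|R(J_{j-1})|}\le2.$$

Put $\alpha_j=4^{2j-k}|B_j|$ and $\alpha=\sum_{j\le k}\alpha_j\ge\beta_k$. By convexity of $1/x$,
$$\frac{\beta_k}{h(J)}\le\frac\alpha{h(J)}\le\sum_{j\le k}\frac{\alpha_j}\alpha\cdot\frac{|B_j|}{1+|R(J_{j-1})|}.$$
So $\mathrm E[\beta_k/h(J)]\le2$.

**Conclusion.** Since $\varphi(x)\ge\pi(s)H/(2(H+x)^2)$,
$$\lambda(J)\le\Lambda_k+\ln\frac{\beta_k}{h(J)}+2\ln\Big(1+\frac\Gamma H\Big)\le\Lambda_k+\frac{\beta_k}{h(J)}+\frac{2\Gamma}H.$$
Taking expectations gives the first bound of (b). For the second, multiply by $h(J)$ and apply Cauchy–Schwarz to $h(J)\Gamma$. ∎

Call a round *working* if it is not faulty and casts no vote.

**Lemma C.3.** There is a random variable $X$ with $\mathrm EX\lesssim W$ that bounds the number of working rounds in every phase.

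*Proof.* We split the working rounds into three cases.

**Case 1: the sample helps to build a cell.** By Lemma B.1, the pending cell lies in $\mathcal C$. All its prerequisites do too, because the parent of a $13$-near cell is $7$-near.

Forming the two lists of a level-$k$ cell $J$ takes
$$O\big(\lambda(J)\,(h(J)+4^k|S(J_{k-1})|)\big)$$
samples. Since $\mathcal R$ determines $\lambda(J)$, Lemma C.2 bounds the mean of this by $O(\beta_k\Lambda_k)$. The total $X_1$ over $\mathcal C$ has mean $O(W)$.

**Case 2: a main sample of $i$ is drawn while $N_i=0$ or $|\hat\mu_i-\mu_i|>\Delta_i/2$.** There are at most $X_2=\sum_i(1+\tau_i(\Delta_i/2))$ such rounds. Fact 3.1 gives $\mathrm EX_2\lesssim H$.

**Case 3: any other main sample.** Let $J\in\mathcal C$ be the pending cell and let $k$ be its level. We have $|\mu_i-V|\le\Delta_i/2+6\varepsilon_k$ and $\Delta\le8\varepsilon_k$, so $i\in B_k$.

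In this round $N_i<\operatorname{quota}_i(J)$, and $N_i$ increases. Quotas do not decrease during a phase. So the pair $(i,J)$ accounts for at most $1+\operatorname{quota}_i(J)$ rounds, where the quota is evaluated at the end of the phase.

At that time $x\le2Mz^{\mathcal P}$ and $y=Mz^{\mathcal Q}$ for some $z^{\mathcal F}\in\operatorname{conv}\mathcal F$. Write $S=S(J)$. Using $M\ge n$ and Lemma 3.2(a),
$$\ln(1+50\rho_i(J))\le\ln101+\ln\min\{\kappa,1+|S|\}+\sum_{\mathcal F}\ln\Big(1+\frac{z_i^{\mathcal F}}{w_i^{\mathcal F}(S\cup\{i\})}\Big).$$

The vectors $z^{\mathcal F}$ depend on all the samples. We separate them from $S$ by the inequality $\ln(1+uv)\le u+v$:
$$\ln\Big(1+\frac{z_i^{\mathcal F}}{w_i^{\mathcal F}(S\cup\{i\})}\Big)\le\frac{z_i^{\mathcal F}}{w_i^{\mathcal F}(B_k)}+\frac{w_i^{\mathcal F}(B_k)}{w_i^{\mathcal F}(S\cup\{i\})}.$$
Whatever $z^{\mathcal F}$ is, the first term sums over $B_k$ to at most $|B_k|$, by Lemma 3.2(a). The number of rounds in this case is therefore at most an absolute constant times
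$$X_3=\sum_{J=(k,g)\in\mathcal C}4^k\sum_{i\in B_k}\Big(\lambda(J)+\sum_{\mathcal F}\frac{w_i^{\mathcal F}(B_k)}{w_i^{\mathcal F}(S(J)\cup\{i\})}+\ln\min\{\kappa,1+|S(J)|\}\Big).$$
This variable does not depend on the phase. We bound the means of its three parts.

The first part has mean $O(\sum_k\beta_k\Lambda_k)=O(W)$, since $4^k|B_k|\lesssim\beta_k$.

For the second part, $J$ is $19$-near $\mu_i$ for each $i\in B_k$. Condition on $\mathcal R$, and apply Lemma 3.3 and then Lemma 3.2(a) with $z=w^{\mathcal F}(B_k)$. This gives
$$\mathrm E\sum_{i\in B_k}\frac{w_i^{\mathcal F}(B_k)}{w_i^{\mathcal F}(S\cup\{i\})}\le2\,\mathrm E\sum_{i\in S}\frac{w_i^{\mathcal F}(B_k)}{w_i^{\mathcal F}(S)}\le2\,\mathrm E|S|\lesssim\sigma_k.$$
So this part has mean $O(\sum_k\beta_k)=O(H)$.

For the third part, an arm of $B_k$ lies in a group $G_l$ with $m:=l-k+4\ge0$. For such a group,
$$\ln\min\{\kappa,1+|S|\}\le\ln\min\{\kappa,|G_l|\}+m+2^{-m}\frac{1+|S|}{|G_l|}.$$
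Also $4^k|G_l|\le4^{4-m}H_l$. Summing over arms and cells, this part has mean at most a constant times
$$\sum_lH_l\big(1+\ln\min\{\kappa,|G_l|\}\big)+\sum_{k\le K}4^k\sigma_k\lesssim W.$$

Take $X$ to be a suitable constant times $X_1+X_2+X_3$. ∎

**Proof of Theorem 1.5.** On $\mathcal E$, a phase with $M\ge4X$ has fewer than $M/4$ faulty rounds and at most $M/4$ working rounds. All its other rounds vote for $a^*$. So on $\mathcal E$, Proof-Counting returns $a^*$ within $2n+16X$ rounds. Since $n\le H$, this bound has mean $O(W)$.

To control the cost outside $\mathcal E$, we use parallel simulation. Run independent copies $j=1,2,\dots$, where copy $j$ has confidence parameter $\delta2^{-j}$. At time $t$, each copy with $2^{j-1}\mid t$ performs one round. Return the first answer produced.

With probability at least $1-\delta$, the good events $\mathcal E_j$ of all copies hold, and the answer is correct.

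If $j$ is the first index for which $\mathcal E_j$ holds, then the total number of rounds is at most $2^j(2n+16X^{(j)})$. Here $X^{(j)}$ is the variable of Lemma C.3 for copy $j$. It has mean $O(jW)$ and is independent of the earlier copies, each of whose good events fails with probability at most $0.01$. The expected number of samples is therefore at most
$$\sum_{j\ge1}100^{-(j-1)}\,2^j\cdot O(jW)=O(W).$$
In particular, the algorithm stops almost surely. ∎
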